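# The Price of Blocks: Tight Worst-Case Bounds for Token Reordering in Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained sparse attention keeps the largest entries of each row, but fast kernels can only skip whole tiles. Token reordering is the usual remedy. We determine how much of this gap it can close in the worst case. Let a head of dimension $d\ge4$ have $N=mB$ tokens in blocks of size $B$, and put $t=\lfloor d/2\rfloor$. After queries and keys are reordered separately, every top-$k$ or top-$p$ mask of density $\gamma$ fits inside a block mask of density
$$\gamma+d^{O(1)}\max\{\gamma^{1-t/d}m^{-1/d},\ m^{-1/t}\}.$$
No assumption is made on the tokens or the temperature. For $B\ge2$, large $m$ and $\gamma\ge m^{-1/t}$, the excess is optimal up to a polynomial factor in $d$. Thus, for fixed $d$, reordering becomes lossless for every head once $\gamma\gg(B/N)^{1/t}$, and this threshold cannot be lowered. If one order must serve the queries and keys of $H$ heads, the worst-case exponent drops from $1/t$ to $1/(2Ht)$. If the logits belong to a fixed semialgebraic family of functions of position on a dyadic 3D grid, the Hilbert order has excess $O(m^{-1/3})$ for top-$k$ masks. For some such families, no data-dependent order has a better rate.

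## 1. Introduction

Attention dominates the cost of video diffusion transformers, and most of its mass usually lies on a small fraction of the entries. GPU kernels exploit this only when the important entries fill $B\times B$ tiles. A growing number of methods therefore permute the tokens before they select tiles.

DFSAttn (Hu et al., 2026) is a recent example. It sorts tokens along a 3D Hilbert curve so that a block kernel can imitate a fine-grained mask. Its analysis assumes a Gaussian token model and bounds the expected recall from below by the mask density times a success probability. That bound never exceeds the recall of a random mask, and it leaves the main question unanswered. *When can reordering give block sparse attention the recall of fine-grained attention at the same cost?*

We answer this question without a token model. The cost of blocks is the density that must be added to a fine-grained mask to complete its tiles under the best order. We bound it from both sides in terms of the density, the head dimension and the number of blocks.

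The answer also shows what a successful order must rely on. At the dimensions used in practice, some heads defeat every order, so a guarantee needs structure in the data. Tame dependence on 3D position is one such structure, and under it the Hilbert curve has the optimal rate. Our contributions are:

- We determine the worst-case excess density for $d\ge4$ up to a polynomial factor in $d$, when $B\ge2$, $m$ is large and $\gamma\ge m^{-1/t}$. This locates the threshold for lossless reordering (Theorem 4.2).
- We show that the barrier remains at every fixed recall above $1-1/t$, for fixed $d$ and $\gamma\ge m^{-1/t}(\log N)/B$. We also give a failure bound for large $d$ (Theorems 6.1 and 6.2).
- We find the exact worst-case exponent for an order shared by $H$ heads. We prove that the Hilbert order has the optimal worst-case rate for semialgebraic video heads (Theorems 6.3 and 6.4).

The results concern which orders and masks exist. We make no claim about the speed of finding them.

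## 2. Related Work

### 2.1 Token reordering and fast attention

SMYRF (Daras et al., 2020) and SVG2 (Yang et al., 2025) cluster queries and keys. SemCurve (Xiao et al., 2026) builds an order for each head, and DFSAttn fixes one order in advance. FG-Attn (Durvasula et al., 2025) instead changes the kernel to support finer masks. We know of no earlier matching bounds on what the best order can achieve for all heads of a given dimension.

Gupta et al. (2025) compute attention in fixed dimension by range searching. Huang and Chen (2026) improve the time to $\tilde O(N^{2-2/(t+1)})$ with the classical sampling tools that we also use. Their rectangles have varying sizes and may share tokens. A block kernel requires a single partition of each side into equal parts.

### 2.2 Regularity lemmas and shallow ranges

Our upper bound is a regularity lemma for point–halfspace graphs. Fox, Pach and Suk (2016) proved a polynomial regularity lemma for semialgebraic graphs, and Tidor and Yu (2024) found its optimal exponent. For equal parts, the result of Tidor and Yu leaves an $O_d(m^{-1/(d+1)})$ fraction of tiles non-constant, whatever the density. It certifies lossless reordering when $m\gg\gamma^{-(d+1)}$. For our narrower class of graphs, Theorem 4.2 gives the optimal condition $m\gg\gamma^{-\lfloor d/2\rfloor}$. It also removes the loss caused by equal parts in the dense case.

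Several ingredients are classical:

- Lemma A.1 is the level bound of Clarkson and Shor (1989).
- Lemma A.2 combines shallow packing (Haussler, 1995; Dutta et al., 2016; Mustafa, 2016) with the spanning paths of Chazelle and Welzl (1989).
- Lemma A.3 is an averaged shallow cutting (Matoušek, 1992), based on bottom-vertex triangulation (Clarkson, 1988). Braverman et al. (2019) use that triangulation to build halfspace containers.

We reprove these lemmas to track the dependence on $d$. The new steps are Lemma A.4, which produces exactly equal blocks while preserving sparsity, and its use on both sides of the matrix. Our lower bounds use two familiar devices: points on orthogonal circles, and squaring an equation to obtain a halfspace.

## 3. Preliminary

### 3.1 Attention and fine-grained masks

A *head* consists of queries $q_i$ and keys $k_j$ in $\mathbb R^d$, for $i,j\in[N]$. Its attention matrix $A$ is the row-wise softmax of the logits $\langle q_i,k_j\rangle$, with the temperature absorbed into the queries. A mask $F\subseteq[N]^2$ has *density* $|F|/N^2$ and *recall* $\frac1N\sum_{(i,j)\in F}A_{ij}$.

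A *threshold mask* has the form
$$F=\{(i,j):\langle q_i,k_j\rangle>\theta_i\}$$
for arbitrary numbers $\theta_i$. Top-$k$ and top-$p$ masks are threshold masks. Unless stated otherwise, ties are broken by an arbitrarily small perturbation of the head.

### 3.2 Block sparse attention

An order of the queries and an order of the keys cut the matrix into $m^2$ tiles of size $B\times B$. A *block mask* is a union of tiles. The *closure* of $F$ is the smallest block mask containing $F$, so its recall is at least that of $F$.

A tile is *mixed* if it meets both $F$ and its complement. The *waste* is the density of the closure minus the density of $F$. It is at most the fraction of mixed tiles.

Throughout, $d\ge4$ and
$$t=\lfloor d/2\rfloor,\qquad a=1-t/d,\qquad \Delta(\gamma,m)=\max\{\gamma^{a}m^{-1/d},\ m^{-1/t}\}.$$
If $\gamma\ge m^{-1/t}$, the first term is the larger one and $\Delta(\gamma,m)\le\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences.

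## 4. Motivation

### 4.1 A basic obstruction

Take distinct unit vectors $u_1,\dots,u_L$ in the open positive quadrant of $\mathbb R^2$. Let $\psi(c,v)\in\mathbb R^{2t}$ equal $u_v$ in the $c$-th coordinate plane and zero elsewhere. For $z\in[L]^t$, put $\varphi(z)=\sum_c\psi(c,z_c)$. Then
$$\langle\varphi(z),\psi(c,v)\rangle\le1,\quad\text{with equality exactly when }z_c=v.\tag{1}$$

Use all $N=L^t$ vectors $\varphi(z)$ as queries, and equally many copies of each $\psi(c,v)$ as keys. The row maxima have density $1/L$. However, any $B$ queries take at least $B^{1/t}$ values in some coordinate. Every closure therefore has density at least $B^{1/t}/(tL)=m^{-1/t}/t$, however large $L$ is.

### 4.2 Theoretical bounds

Our main theorem shows that no head is substantially worse than this example.

**Definition 4.1 (Price of blocks).** Let $W_d(\gamma,m,B)$ be the maximum, over heads of dimension $d$ and threshold masks of density at most $\gamma$, of the minimum waste over all pairs of orders.

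**Theorem 4.2 (Optimal reordering).** *Let $d\ge4$, $\gamma\in(0,1]$ and $\Lambda=\min\{CB^2,d^C\}$ for a suitable absolute constant $C$.*

*(i) Every threshold mask of density at most $\gamma$ admits orders under which the fraction of mixed tiles is at most $\Lambda\,\Delta(\gamma,m)$. In particular,*
$$W_d(\gamma,m,B)\le\Lambda\,\Delta(\gamma,m).$$

*(ii) If $B\ge2$ and $\delta:=\min\{\gamma,\Delta(\gamma,m)\}\ge13d/N$, then*
$$W_d(\gamma,m,B)\ge\frac{\delta}{78d}.$$

The two bounds agree up to $d^{O(1)}$ whenever $B\ge2$, $m\ge(13d)^2$ and $\gamma\ge m^{-1/t}$. Substituting into them gives the following.

**Corollary 4.3 (Attention recall).** *Let $d\ge4$.*

*(a) Suppose $0<\varepsilon\le1$ and $m\ge(\Lambda/\varepsilon)^d\gamma^{-t}$. After reordering, every head has a block mask of density at most $(1+\varepsilon)\gamma$ whose recall is at least that of its top-$\lfloor\gamma N\rfloor$ mask.*

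*(b) Fix $d$ and let $m\to\infty$, with $B\ge2$ and $\gamma\ge13d/N$. Then $W_d=o(\gamma)$ if and only if $\gamma m^{1/t}\to\infty$.*

*(c) For fixed $B$ and $\gamma$, we have $W_d\to0$ whenever $d=o(\log N)$.*

Density here is averaged over block rows, whereas DFSAttn gives all block rows the same budget. For a top-$k$ mask with waste $w$, Markov's inequality shows that at most a $\sqrt w$ fraction of block rows need density above $\gamma+\sqrt w$. A common budget of $\gamma+\sqrt w$ therefore loses at most $\sqrt w$ in recall.

### 4.3 Determinants of effective reordering

In the range where the bounds match, the price is governed by the density, the dimension and the number of blocks. Temperature and token distribution do not enter. Block size matters only through $m=N/B$, up to the factor $d^{O(1)}$. Sparser masks are harder to tile: the relative waste $\Delta/\gamma=(\gamma^tm)^{-1/d}$ grows as $\gamma$ falls, and reaches one at $\gamma=m^{-1/t}$.

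## 5. Method

We describe the construction behind the bound $d^C\Delta$. Lift queries to $x_i=(q_i,-\theta_i)$ and keys to $y_j=(k_j,1)$, so that $F$ records the positive inner products in $\mathbb R^{d+1}$.

> **Algorithm 1: Two-pass reordering**
>
> **Procedure** Order$(X,Y)$:
> 1. Triangulate the arrangement of a random sample from $Y$. Assign half of $X$ to cones that few vectors of $Y$ cross. Repeat on the rest with fewer cones.
> 2. Split each cone's vectors into pieces of size at most $B$. List the pieces along a short Hamming path.
> 3. Cut the list into blocks of size $B$. Summarize each block by the generators of its cones.
>
> **Pass 1:** Order(keys, queries).
>
> **Pass 2:** Order(queries, generators of the key blocks).
>
> **Output:** the tiles in which some pair of generators has a positive inner product.

### 5.1 Cones as block summaries

A block mean does not bound the logits in its block, but generators of an enclosing cone control their signs. If all pairs of generators have nonpositive inner products, the tile contains no entry of $F$. Sparse rows lie in shallow cells of the sampled arrangement. Such cells are few, which is the source of the exponent $\lfloor d/2\rfloor$.

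### 5.2 Equal blocks

Cones contain unequal numbers of tokens, so blocks may have to mix several cones. Listing the pieces along a short path makes the cost of mixing comparable to the error already present.

### 5.3 Ordering both sides

The second pass treats the generators of the key blocks as a new set of keys. The first pass ensures that this new problem is still sparse. The two errors then add (Appendix A).

## 6. Limits of Reordering and Shared Orders

### 6.1 Partial recall

Allowing a block mask to miss some attention mass does not remove the barrier.

**Theorem 6.1 (Recall barrier).** *Fix $d\ge4$, $\rho\in(0,1)$ and an integer $2\le b\le t$ such that*
$$\rho>\frac{b-1}{d-b}\qquad\text{or}\qquad3b-1\le d.$$
*There is $c>0$ with the following property. For all $N=mB\ge3$, $\gamma\in[1/(cN),1]$ and $\eta>0$, some head of dimension $d$ has top-$\lfloor\gamma N\rfloor$ recall at least $1-\eta$. Yet under any orders, every block mask with recall at least $\rho$ has density at least*
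$$c\left(\gamma+\min\{m^{-1/b},\ B\gamma/\log N\}\right).$$

Take $b=t$, and fix $d$ and $\rho\in(1-1/t,1)$. Consider heads whose top-$\lfloor\gamma N\rfloor$ mask has recall at least $\rho$. For large $N$ and $\gamma\ge m^{-1/t}(\log N)/B$, the worst-case block density needed for recall $\rho$ is
$$\Theta(\gamma+m^{-1/t}).$$
For $d\ge5$ and any fixed $\rho>0$, the theorem applies with $b=\lfloor(d+1)/3\rfloor$.

### 6.2 Large head dimension

Write $\mathrm{kl}$ for binary relative entropy in nats.

**Theorem 6.2 (Failure in high dimension).** *Let $L\ge2$, suppose $tL$ divides $N$, and let $\eta>0$. Some head of dimension $d$ has top-$N/L$ recall at least $1-\eta$ and the following property. Under any orders, a block mask with density $\bar\gamma$ and recall $\rho\ge\bar\gamma+\eta$ satisfies*
$$\mathrm{kl}(\rho-\eta\,\|\,\bar\gamma)\le\kappa:=\frac{\ln(em)}{t}+\frac1B\ln\binom{B+L-1}{L-1}.$$

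For $B\ge2$ the last term is less than $\ln L$. Hence, for fixed $B$ and $\gamma=1/L$, lossless reordering fails once $d$ is a large enough multiple of $\log N$. This complements Corollary 4.3(c).

The bound is informative at the scale of video models. For $N=118{,}400$, $B=d=128$ and $L=5$, we get $\kappa<0.25<\mathrm{kl}(0.519\,\|\,0.2)$. So at 80% sparsity, some head has fine-grained recall at least $0.999$ and block recall below $0.52$ under every order. No guarantee of high recall at this scale can hold for all heads.

### 6.3 Sharing one order

DFSAttn applies the same permutation to the queries and keys of every head. Sharing has an exact cost in the exponent.

**Theorem 6.3 (Shared orders).** *Let $H$ heads of dimension $d\ge4$ have threshold masks of density at most $\gamma$. There is one token order, used for the queries and keys of all heads, under which each closure has density at most*
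$$d^C\left(\gamma+m^{-1/(2Ht)}\right).$$
*Conversely, for all $d,H,m$ and $\gamma>0$, there are a block size $B$ and such heads for which every shared order gives some closure density at least $m^{-1/(2Ht)}/(24Ht)$.*

### 6.4 The Hilbert order

Spatial structure removes the dependence on $d$ and $H$ from the exponent. Place $N=n^3$ tokens at the voxel centers of $[0,1]^3$, where $n$ is a power of two. Suppose the logit between positions $x$ and $y$ is $s(\omega,x,y)$, for a fixed semialgebraic function $s$. The parameter $\omega$ may encode the prompt, head, diffusion step and temperature. Piecewise polynomials of bounded degree, on a bounded number of polyhedral pieces, are an example.

**Theorem 6.4 (Hilbert order).** *There is a constant $C_s$, depending only on $s$, such that for all $\omega,n,B,\gamma$, the Hilbert closure of the top-$\lfloor\gamma N\rfloor$ mask has density at most*
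$$\gamma+C_s\,m^{-1/3}.$$
*Ties are broken lexicographically by key position.*

*Conversely, one polynomial head of dimension $27$ has, for $n\ge4$ and $\gamma=3/n$, closure density at least $m^{-1/3}$ under every pair of orders. When $B$ divides $n$, its raster closure has density at least $B^{2/3}m^{-1/3}$.*

Since $3/n=3B^{-1/3}m^{-1/3}$, the waste in this example is $\Omega(m^{-1/3})$ for $B\ge64$. One fixed curve thus attains the worst-case rate of separate, data-dependent orders, for all block sizes and budgets at once.

## 7. Conclusion

In fixed dimension $d\ge4$, reordering makes the waste negligible for every head when $\gamma\gg(B/N)^{1/\lfloor d/2\rfloor}$, and no smaller threshold suffices. Sharing an order among heads weakens this guarantee, while semialgebraic dependence on position restores a rate that the Hilbert curve attains.

We have not determined the best polynomial factor in $d$, the exponent for every recall below $1-1/t$, or the price at densities below $m^{-1/t}(\log N)/B$. Our bounds also do not analyze any particular pooled scoring rule.

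## Impact Statement

This work is theoretical. Its lower bounds indicate that the recall of a block sparse method should be checked on the data where it will be used.

## Appendix A. Proof of Theorem 4.2

We first prove four lemmas. The notation $\lesssim$ hides a factor $d^C$.

Let $X,Y$ be finite lists in $\mathbb R^{d+1}$, and let $\mu$ be the uniform probability measure on $Y$. Put
$$S(z)=\{y\in Y:\langle z,y\rangle>0\}.$$
The *weight* of $z$ is $\mu(S(z))$. The *density* of $(X,Y)$ is the average weight on $X$. The *distance* between $z$ and $z'$ is $\mu(S(z)\triangle S(z'))$.

Raising the thresholds slightly makes all lifted inner products nonzero. We only use strict signs and membership in interiors of cones, and both survive small perturbations. We may therefore assume, at each use of the lemmas, that any $d+1$ vectors among $Y$ and the coordinate vectors are independent. We may also assume that $X$ avoids the finitely many walls constructed from $Y$ below.

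A *vertex* of a list is a ray orthogonal to $d$ of its vectors. The *level* of a ray is the number of vectors having positive inner product with it.

**Lemma A.1 (Shallow vertices).** *For $s$ vectors in general position and $\ell\ge d$, the number of vertices of level at most $\ell$ is at most*
$$V(s,\ell)=C^d(s/d)^t(\ell/d)^{d-t}.$$

*Proof.* Keep each vector independently with probability $p=d/(2\ell)$. A vertex of level at most $\ell$ becomes a level-zero vertex of the sample with probability at least $p^d(1-p)^\ell\ge(p/e)^d$.

The upper bound theorem (McMullen, 1970) implies that a $d$-polytope with at most $r$ facets has at most $2\binom rt$ vertices. So a sample of size $r$ has at most $2\binom rt$ level-zero vertices. This also holds trivially for $r\le d$. Taking expectations bounds the required number by $2e^d\binom st p^{t-d}$. Finally, use $\binom st\le(es/t)^t$ and $t\ge d/3$. ∎

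**Lemma A.2 (Short paths).** *Any $n$ vectors of total weight at most $w$ can be listed so that consecutive distances sum to at most $Cw^an^{(t-1)/d}$.*

*Proof.* We use Haussler's packing lemma in the form given by Mustafa (2016). Suppose a set family has VC-dimension at most $D$, and any two members differ on at least a $\delta$ fraction of the ground set. Then its size is at most twice the expected number of its traces on a uniformly random subset of size at least $4D/\delta-1$. Here $D=d+1$.

Consider $j\ge2$ vectors with average weight $g$ and minimum distance $\delta>0$. Averaging over pairs gives $\delta\le2g$. We claim that
$$\delta\le Cg^aj^{-1/d}.\tag{2}$$

Sample $s=\min\{|Y|,\lceil4(d+1)/\delta\rceil\}$ vectors of $Y$. If $s\le d$, then $j\le2^{d+1}$, and (2) follows from $\delta\le\min\{1,2g\}$. Otherwise put $\ell=\max\{d,4gs\}$.

Every open cell of the sampled arrangement has a vertex of no greater level, and each vertex touches $2^d$ cells. So at most $2^dV(s,\ell)$ traces have size at most $\ell$. By Markov's inequality, the expected number of larger traces is at most $jgs/\ell\le j/4$. The packing lemma gives $j\le2^{d+2}V(s,\ell)$. Since $s\le Cd/\delta$ and $\ell\le Cdg/\delta$, this yields $j\le C^dg^{d-t}\delta^{-d}$, which is (2).

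Now repeatedly join a closest pair and delete one endpoint. When $j$ vectors remain, their average weight is at most $w/j$. The resulting spanning tree has length at most
$$\sum_{j\le n}Cw^aj^{-a-1/d}\le Cw^an^{(t-1)/d},$$
because $1-a-1/d=(t-1)/d\ge1/5$. A depth-first traversal gives a path at most twice as long. ∎

By a *cone* we mean a full-dimensional simplicial cone or the whole space. Either has at most $d+2$ generators. A vector $y$ *crosses* a cone $\sigma$ if $\langle\cdot,y\rangle$ takes both signs on it. Let $\mathrm{cr}(\sigma)$ be the fraction of $Y$ that crosses $\sigma$.

**Lemma A.3 (Covering half of the vectors).** *Let $(X,Y)$ have density at most $g>0$, and let $M\ge1$. At least half of $X$ can be assigned to at most $M$ cones, each with $\mathrm{cr}(\sigma)\lesssim\Delta(g,M)$. Every assigned vector is interior to its cone and has weight at most $8g$.*

*Proof.* Put $\delta=d^{C_1}\Delta(g,M)$ for a large absolute constant $C_1$. If $\delta\ge1$, use the whole space and Markov's inequality. Otherwise, let $E\subseteq Y$ be a random subset of size $s=\min\{|Y|,\lceil8d(d+1)/\delta\rceil\}$.

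*Triangulation.* The hyperplanes orthogonal to $E$, together with the coordinate hyperplanes, divide the surface $\|z\|_1=1$ into simple $d$-polytopes. For a face $P$, let $v(P)$ be its lexicographically least point. The bottom-vertex triangulation of a polytope $P$ has one simplex
$$\mathrm{conv}\{v(P_0),\dots,v(P_d)\}$$
for each flag of faces $P_0\subset\dots\subset P_d=P$ with $v(P_i)\notin P_{i-1}$ for all $i\ge1$. Let $\sigma_E(x)$ be the cone over the simplex whose cone contains $x$.

*Crossing.* Let $E'=E\cup\{y\}$, and suppose no generator of $\sigma_{E'}(x)$ lies on $y^\perp$. We claim that $\sigma_E(x)=\sigma_{E'}(x)$.

The hyperplanes defining the flag of $\sigma_{E'}(x)$ all pass through its first vertex, so none of them is $y^\perp$. They therefore define a flag of possibly larger faces when $y$ is removed. Each old bottom vertex lies off $y^\perp$, so it remains a local lexicographic minimum of its enlarged face. By convexity it is the global minimum. The same simplex thus belongs to the triangulation for $E$, which proves the claim. In particular, $y$ does not cross $\sigma_E(x)$.

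At most $d(d+1)$ vectors of $E'$ are orthogonal to a generator of $\sigma_{E'}(x)$. For random $y\in Y\setminus E$, the vector $y$ is uniform in $E'$ given $E'$. Vectors of $E$ never cross, so
$$\mathbb E\,\mathrm{cr}(\sigma_E(x))\le\delta/8.$$

*Counting.* Put $g'=\max\{g,\delta\}$. Call $x$ good if
$$\mu(S(x))\le8g,\qquad\mathrm{cr}(\sigma_E(x))\le\delta,\qquad|S(x)\cap E|\le8g's.$$
Over uniform $x\in X$ and random $E$, each condition fails with probability at most $1/8$. Some $E$ therefore makes at least half of $X$ good.

A flag is determined by its first vertex, a side of each of the $d$ hyperplanes through it, and an ordering of those hyperplanes. Including the coordinate vectors, a good flag starts at level at most $8g's+d+1$. The number of cones containing good vectors is thus at most
$$2^dd!\,V(s+d+1,\ 8g's+d+1)\le(Cd^2)^d(g')^{d-t}\delta^{-d}.$$
If $g'=g$, use $\delta^d\ge d^{C_1d}g^{d-t}/M$. If $g'=\delta$, use $\delta^t\ge d^{C_1t}/M$. In both cases the count is at most $M$ for large $C_1$. ∎

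**Lemma A.4 (Equal blocks on one side).** *Let $|X|=mB$, and let $(X,Y)$ have density at most $\gamma$, where $\gamma\ge m^{-1/t}$. Put $\Delta=\Delta(\gamma,m)$. There are a partition $X_1,\dots,X_m$ into blocks of size $B$ and lists $Z_1,\dots,Z_m$, with $X_u$ interior to $\mathrm{cone}(Z_u)$, such that:*

1. $\sum_u|Z_u|\lesssim m$;
2. $\sum_u\sum_{z\in Z_u}\mu(S(z))\lesssim\gamma m$;
3. $\sum_u\mu\{y:\langle\cdot,y\rangle\text{ takes both signs on }Z_u\}\lesssim\Delta m$.

*Proof.* *Rounds.* For $0\le r<\lceil\log_2m\rceil$, suppose $n_r=\lfloor mB2^{-r}\rfloor$ vectors remain. Their density is at most $g_r=2^{r+1}\gamma$. Apply Lemma A.3 with $M_r=\lceil m2^{-3r/2}\rceil$, and remove exactly $\lceil n_r/2\rceil$ assigned vectors. Since $a+3/(2d)\le0.9$ and $3/(2t)\le0.75$, the cones of round $r$ satisfy
$$\mathrm{cr}(\sigma)\lesssim2^{0.9r}\Delta.$$
At most $B$ vectors remain after the last round. Assign them to the whole space.

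*Pieces.* Split the vectors assigned to each cone into full pieces of size $B$ and at most one smaller piece. Round $r$ produces at most $m2^{-r}+M_r\le3m2^{-r}$ pieces. So there are at most $Cm$ pieces, and
$$\sum_{\text{pieces}}\mathrm{cr}(\sigma)\lesssim1+\sum_rm2^{-0.1r}\Delta\lesssim m\Delta.\tag{3}$$
Here we used $m\Delta\ge1$.

Represent each piece by a vector of least weight in it. The representatives of full pieces have total weight at most $\gamma m$. The others have total weight at most
$$1+\sum_r8g_rM_r\le1+16\gamma\sum_r\left(m2^{-r/2}+2^r\right)\le C\gamma m.$$
By Lemma A.2, the pieces can be listed so that the distances between consecutive representatives sum to at most $C\gamma^am^{1-1/d}=Cm\Delta$.

*Blocks.* Concatenate the pieces in this order and cut the list into blocks of size $B$. Move the generators of each simplicial cone slightly into its interior, keeping its assigned vectors interior to the new cone. A vector $y$ that did not cross the original cone now has the same strict sign on the generators and on the representative. Let $Z_u$ list the generators for all pieces that meet $X_u$.

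Each piece meets at most two blocks, which gives item 1. The weight of a generator is at most the weight of its representative plus $\mathrm{cr}(\sigma)$. With (3) and $\Delta\le\gamma$, this gives item 2.

If $y$ takes both signs on $Z_u$, then it crosses the cone of a piece meeting $X_u$, or it separates the representatives of two consecutive pieces meeting $X_u$. Two consecutive pieces share at most one block. Item 3 follows from (3) and the length of the path. ∎

We can now prove the theorem, which we restate.

**Theorem 4.2.** *(i) A threshold mask of density at most $\gamma$ admits orders with at most a $\min\{CB^2,d^C\}\Delta(\gamma,m)$ fraction of mixed tiles. (ii) If $B\ge2$ and $\delta=\min\{\gamma,\Delta(\gamma,m)\}\ge13d/N$, then $W_d(\gamma,m,B)\ge\delta/(78d)$.*

*Proof of (i).* Write $\Delta=\Delta(\gamma,m)$.

*The factor $CB^2$.* Apply Lemma A.2 to the rows and, separately, to the columns. At most $C\gamma^aN^{2-1/d}$ pairs of adjacent entries then have different mask values. Every mixed tile contains such a pair. Dividing by $m^2$ gives a mixed fraction of at most $CB^2\Delta$.

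*The factor $d^C$.* Replacing $\gamma$ by $\max\{\gamma,m^{-1/t}\}$ leaves $\Delta$ unchanged. Apply Lemma A.4 with the lifted keys as $X$ and the lifted queries as $Y$. This gives key blocks and lists $Z_v$.

Let $Z$ be the concatenation of the $Z_v$. Then $m\le|Z|\lesssim m$, and by item 2 the pair (queries, $Z$) has density $\lesssim\gamma$. Apply Lemma A.4 to that pair to obtain query blocks and lists $Z'_u$.

Call tile $(u,v)$ *unstable* if some $z\in Z_v$ takes both signs on $Z'_u$. By item 3 of the second application, the number of unstable tiles is $\lesssim|Z|\,m\Delta\lesssim m^2\Delta$.

In any other tile, each $z\in Z_v$ has one sign on the whole query block. If these signs agree, the tile is constant, because its keys are nonnegative combinations of $Z_v$. If they disagree, every query in the block takes both signs on $Z_v$. By item 3 of the first application, this happens for $\lesssim m^2\Delta$ tiles. All remaining tiles are constant. ∎

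*Proof of (ii).* Put $L=\lceil12/\delta\rceil\le13/\delta$ and $h=\lfloor\gamma L/3\rfloor\ge\gamma L/6$.

Place $L$ equally spaced key types on the unit circle in each of $t$ coordinate planes. If $d$ is odd, add the types $e_d,2e_d,\dots,Le_d$. There are $(d-t)L\le N$ types. Give each type $\lfloor N/((d-t)L)\rfloor\ge N/(2dL)$ copies, and put the remaining keys at the origin.

With threshold one, a query can select any arc of between $1$ and $h$ types on each circle, independently. If $d$ is odd, it can also select any suffix of between $1$ and $h$ types on the last axis. Each such row has density at most $h/L\le\gamma$. Since $\delta\le\gamma^am^{-1/d}$, the number of distinct rows is
$$L^th^{d-t}\ge2^d\gamma^{d-t}\delta^{-d}\ge2m.$$

Form the queries from $2m$ of these rows, using each at most $\lceil B/2\rceil$ times. In any query block, at most one of these rows equals the union of the rows in the block. So at least $\lfloor B/2\rfloor\ge B/3$ queries miss a key type in that union. The closure contains the whole union, and the waste is at least $1/(6dL)\ge\delta/(78d)$. ∎

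## Appendix B. Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* Choose an integer $n\ge b$ with
$$\rho>(b-1)/n,\qquad b+\min\{n,2b-1\}\le d.$$
Under the first hypothesis take $n=d-b$. Under the second take $n$ large. Put
$$\varepsilon=\tfrac14\left(\rho-\tfrac{b-1}{n}\right),\qquad L=\lceil1/\gamma\rceil,\qquad J=Ln^b.$$
For small enough $c$, the assumption on $\gamma$ gives $nJ\le N$.

*The head.* Key types are pairs $(v,z)\in[n]\times\{0,\dots,J-1\}$. Each has $r=\lfloor N/(nJ)\rfloor\ge N/(2nJ)$ copies. Remaining keys have type $(1,-1)$. Each query is a polynomial $p$ of degree less than $b$ with coefficients in $\{0,\dots,L-1\}$. The logit is
$$-\beta(z-p(v))^2=\beta\left(-z^2+2zp(v)-p(v)^2\right).$$
Up to a constant in each row, the three terms need $1$, $b$ and $\min\{n-1,2b-2\}$ features. So the head has dimension at most $d$.

Query $p$ *matches* the $n$ types $(v,p(v))$. It gives equal weight to these $nr\le\gamma N$ keys. Choose $\beta$ so large that all other keys together receive mass at most $\min\{\eta,\varepsilon\}$.

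*Choosing the queries.* Draw the $N$ polynomials independently and uniformly. Say that a set $T$ of types *serves* a query if it contains at least $b$ of the types matched by that query. Since $b$ values determine $p$, a fixed set of size $\tau$ serves a random query with probability at most $(\tau/L)^b$.

A binomial variable is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. There are at most $N^\tau$ sets of size $\tau$, and $\sum_{\tau\ge1}N^{-\tau}<1$. We can therefore fix the queries so that every set of $\tau$ types serves at most
$$6N(\tau/L)^b+2\tau\log_2N\tag{4}$$
of them.

*Bounding a block mask.* Suppose a block mask has density $\bar\gamma$ and recall at least $\rho$. Matched keys have equal weights, so
$$\bar\gamma\ge(\rho-\varepsilon)nr/N\ge c\gamma.$$

Let $\gamma_u$ be the density of block row $u$. Let $T_u$ contain the types with at least $\varepsilon r$ retained copies in that block row. Then $|T_u|\le2\gamma_unJ/\varepsilon$.

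A query of block $u$ that $T_u$ does not serve has recall at most $(b-1)/n+2\varepsilon=\rho-2\varepsilon$. So at least $2\varepsilon N$ queries are served. At most an $\varepsilon$ fraction of blocks have $\gamma_u>\bar\gamma/\varepsilon$. Hence some block has at least $\varepsilon B$ served queries and
$$\tau=|T_u|\le2\bar\gamma n^{b+1}L/\varepsilon^2.$$
By (4), either $\tau/L\ge(\varepsilon/(12m))^{1/b}$ or $\tau\ge\varepsilon B/(4\log_2N)$. Since $L\le2/\gamma$, we obtain $\bar\gamma\ge c\min\{m^{-1/b},B\gamma/\log N\}$. Averaging the two bounds on $\bar\gamma$ finishes the proof. ∎

*Proof of Theorem 6.2.* Use $N/(tL)$ copies of each key $\psi(c,v)$ from Section 4.1. Take queries $\beta\varphi(z)$, with the vectors $z\in[L]^t$ independent and uniform. By (1), each query has $N/L$ maximal entries. For large $\beta$ they carry mass at least $1-\eta$.

For a set $U$ of $B$ queries, let $P_{U,c}$ be the empirical law of $z_c$, and put
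$$D(U)=\frac1t\sum_{c=1}^t\mathrm{KL}(P_{U,c}\,\|\,\mathrm{Unif}[L]).$$
There are $\binom{B+L-1}{L-1}^t$ possible tuples of empirical laws. By the method of types, each occurs with probability at most $e^{-BtD}$, where $D$ is its value in this formula. There are fewer than $(em)^B$ sets $U$. A union bound therefore gives queries for which $D(U)\le\kappa$ for every $U$.

Fix any orders. Consider the pair (query block, key) under two laws: a uniformly random maximal entry, and a uniformly random entry. Their relative entropy is the average of $D(U)$ over the query blocks, so it is at most $\kappa$.

Membership in a block mask is a function of this pair. It has probability at least $\rho-\eta$ under the first law and exactly $\bar\gamma$ under the second. The data processing inequality gives the claim. ∎

## Appendix C. Proofs of Theorems 6.3 and 6.4

*Proof of Theorem 6.3.* *Upper bound.* Put $M=\lfloor m^{1/(2H)}\rfloor$. Pad each head to $M\lceil N/M\rceil\le2N$ tokens, using queries with empty rows and copies of a least selected key. The density remains at most $\gamma$.

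Apply Theorem 4.2(i) with $M$ blocks and discard the padding. Each head now has $M$ query classes and $M$ key classes, each of size at most $2N/M$. The number of pairs of classes that meet its mask is $\lesssim M^2(\gamma+M^{-1/t})$.

Every token has $2H$ class labels. Sort the tokens by this vector of labels. A class is then a union of at most $M^{2H-1}$ intervals, so it meets at most
$$2m/M+2M^{2H-1}\le4m/M$$
blocks. Each pair of classes meets at most $16(m/M)^2$ tiles. The bound follows because $M\ge m^{1/(2H)}/2$.

*Lower bound.* Let $L$ be a multiple of $m$ with $1/(2L)\le\gamma$, and put $N=2tL^{2Ht}$. Half of the tokens are *rich*: there are $t$ copies of each $z\in[L]^{2Ht}$. The other half are *plain*, divided equally among labels $(c,v)\in[t]\times[L]$.

Split the coordinates of $z$ into $2H$ groups $z^{h,1},z^{h,2}\in[L]^t$. In head $h$, use the following vectors.

| Token | Query | Key |
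|---|---|---|
| rich $z$ | $\varphi(z^{h,1})$ | $-\varphi(z^{h,2})$ |
| plain $(c,v)$ | $-\psi(c,v)$ | $\psi(c,v)$ |

Logits between tokens of the same kind are nonpositive. By (1), the logits equal to one form a threshold mask of density $1/(2L)$.

Under any shared order, at least $m/3$ blocks contain at least $B/4$ rich tokens. Such a block contains at least $B/(4t)=L^{2Ht}/(2m)$ distinct vectors $z$. So some coordinate takes at least $L(2m)^{-1/(2Ht)}$ values on it.

In the head that uses this coordinate, the corresponding block row or block column must retain every plain token with one of those labels. These tokens form a fraction at least $(2m)^{-1/(2Ht)}/(2t)$ of all tokens. At least $m/(6H)$ blocks share the same head and the same role, row or column. That head has closure density at least $m^{-1/(2Ht)}/(24Ht)$. ∎

For Theorem 6.4 we use two published facts.

1. The volumes of the bounded fibers of a semialgebraic family form a function definable in the structure $\mathbb R_{\mathrm{an,exp}}$ (Comte, Lion and Rolin, 2000).
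2. This structure is o-minimal (van den Dries and Miller, 1994). In particular, the members of a definable family have uniformly boundedly many connected components.

The next lemma is a standard consequence (compare Yomdin and Comte, 2004). A set is *mixed for $G$* if it meets both $G$ and its complement.

**Lemma C.1 (Boundary cubes).** *Let $G\subseteq[0,1]^D$ range over a definable family. Then $O(w^{D-1})$ closed grid cubes of side $1/w$ are mixed for $G$, with a constant depending only on the family.*

*Proof.* In each mixed cube, choose a mixed face of least dimension, and let $E$ be the grid flat that it spans, intersected with $[0,1]^D$. If the face is an edge, it contains an endpoint of a component of $G\cap E$. Otherwise its facets are unmixed, so its connected boundary is unmixed. The relative interior of the face then contains an entire component of $G\cap E$ or of $E\setminus G$.

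Uniform finiteness bounds the number of chosen faces in each flat by a constant. There are $O(w^{D-1})$ grid flats of positive dimension, and each face lies in at most $2^D$ cubes. ∎

*Proof of Theorem 6.4.* Constants in this proof depend only on $s$.

*A continuous mask.* For fixed $\omega$ and $x$, order the points $y\in[0,1]^3$ lexicographically by $(s(\omega,x,y),y)$. Let $U_{x,y}$ be the set of points at or above $y$. These sets form a semialgebraic family.

If the top-$\lfloor\gamma N\rfloor$ mask selects $(x,y)$, then $U_{x,y}$ contains at most $\gamma N$ voxel centers. By Lemma C.1, its volume is at most $g=\gamma+O(1/n)$. The mask is therefore contained in
$$G=\{(x,y):\mathrm{vol}(U_{x,y})\le g\}.$$
For each $x$, the slice of $G$ is a countable increasing union of sets $U_{x,y}$ of volume at most $g$. Hence $\mathrm{vol}(G)\le g$. By the two facts above, $G$ ranges over a definable family with parameters $(\omega,g)$.

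*Hilbert tiles.* Choose a power of two $w\le n$ with $B\le(n/w)^3<8B$, so that $1/w<2m^{-1/3}$. The Hilbert order traverses each dyadic cube consecutively, and successive cubes touch. Each block thus lies in at most two touching cubes of side $1/w$.

Identify a tile with the product of its two unions of voxels. This region has volume $m^{-2}$ and lies in at most four mutually touching cubes of the six-dimensional grid. If the tile meets the mask but its region is not contained in $G$, one of these cubes is mixed for $G$.

All such regions lie in cubes that touch a mixed cube. By Lemma C.1, their total volume is $O(1/w)$. The closure therefore has density at most
$$g+O(1/w)=\gamma+O(m^{-1/3}).$$

*Lower bound.* Take the logit $-\prod_{c=1}^3(x_c-y_c)^2$, which expands into $27$ products of a function of $x$ and a function of $y$. The maxima in row $x$ are the three coordinate planes through $x$. They contain at most $3n^2$ keys, so the mask with $\gamma=3/n$ includes them.

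Any $B$ query positions take at least $B^{1/3}$ values in some coordinate. Their block row must retain that many parallel planes, and so has density at least $B^{1/3}/n=m^{-1/3}$. When $B$ divides $n$, a raster block takes $B$ values in one coordinate, which gives density at least $B/n=B^{2/3}m^{-1/3}$. ∎
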